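# Two-File Coded Caching with Skewed Demands: Linear Placement Is Not Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with two files and $K$ users with caches of size $M$, when one of the files is requested by few users. We give a scheme built from a non-abelian 2-group, and a converse for linear placement over any finite field with arbitrary delivery. Together they show that linear placement loses an amount of rate that does not vanish as $K\to\infty$, in three settings.

1. Exactly one user requests the second file. We find the many-user tradeoff of linear placement and beat it at every $M\in(0,2)$.
2. The demand has type $(K-1,1)$. We do the same for $M\in[1,2)$.
3. Each user independently requests the second file with probability $\lambda/K$, where $\lambda\ge1$. For $2000/K\le M\le10^{-4}/\lambda$, our expected rate is below that of every linear placement by at least $M^2/250$.

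The gaps are numerically small, and we do not improve the worst-case rate over all $2^K$ demands.

## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [1], a server fills the caches of $K$ users before their requests are known. It then serves all requests with one broadcast, which should be as short as possible. The optimal rate under uncoded placement was found in [2], and coded placement improves on it for small caches [3], [4]. These schemes are all linear. Converse bounds specific to linear codes appear in [5], [6], and the possibility that nonlinear codes do better for three files and three users is discussed in [7]. In network coding, linear codes are known to be insufficient on specially designed networks [8].

The two-file case is the simplest one in which to study many users. Building on [9], Lu, Liu and Kang [10] determined its demand private tradeoff for $K=3$, and for general $K$ when $M\le 2/K$ or $M\ge 2(K-1)/(K+1)$. These intervals shrink to points as $K$ grows. At a fixed $M\ge1$, the rates of the schemes in [2] and [9] tend to $(1-M/2)(2-M/2)$. Two related formulations are the expected rate under nonuniform popularity [11], solved for two files under uncoded placement in [12], and the rate for a single demand type [5], [13].

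In this paper, we ask whether linear placement becomes optimal when the number of users is large. We show that for skewed demands it does not. We first construct a group with many pairs of complementary subgroups whose cross intersections are larger than subspaces allow, and turn it into a zero-error caching scheme. Next, we prove a converse for linear placement. Finally, we compare the two in the three settings of the abstract. We know of no published scheme with two files and equal caches that beats all linear placements by an amount independent of $K$.

Several ingredients come from earlier work. Describing random variables by cosets is due to Chan and Yeung [14]. The characteristic-two effect in our group is related to the sign obstruction in the Mermin–Peres square [15]. Our compressed caches follow the interference elimination idea of [4], and the exchange of caches with delivery signals is from [10], [16]. The converse adapts a rank inequality for linear exact-repair codes [17], [18].

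*Notations:* We write $[a:b]=\{a,\dots,b\}$, and $\langle x\rangle$ for the span of a vector $x$. Logarithms have base 2. Let $\varphi(x)=x(1-x)$ for $0\le x\le\frac12$, and $\varphi(x)=\frac14$ for $x\ge\frac12$.

## II. System Model

The server holds two independent uniform files $W_0,W_1$ of $F$ bits each, and there are $K\ge2$ users. The server may use randomness $P$ that is independent of the files and the demands.

*1) Placement Phase:* User $i\in[1:K]$ stores a function $Z_i$ of $(W_0,W_1,P)$ that takes at most $2^{MF}$ values.

*2) Delivery Phase:* A demand is described by the set $S\subseteq[1:K]$ of users who request $W_1$. The other users request $W_0$. The server broadcasts a function $X_S$ of $(W_0,W_1,P)$ that takes at most $2^{R_SF}$ values.

*Correctness:* Each user $i$ recovers its requested file from $(Z_i,X_S,S)$ with zero error.

*Linear placement:* A scheme has linear placement if the files are vectors over a finite field and, for each value of $P$, every $Z_i$ is a linear function of $(W_0,W_1)$. The delivery and the decoders are unrestricted.

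A cache size and a collection of rates are *achievable* if schemes approach them arbitrarily closely. For a family $\mathcal S$ of demands, $R^*_K(M;\mathcal S)$ is the least achievable value of $\max_{S\in\mathcal S}R_S$. We consider

$$\mathcal S_1=\{S:|S|=1\},\qquad \mathcal S_{\rm T}=\{S:|S|=1\text{ or }|S|=K-1\}.$$

The second family is the demand type $(K-1,1)$.

If each user requests $W_1$ independently with probability $\sigma$, the least achievable value of $\mathbb E[R_S]$ is denoted by $\bar R^*_K(M;\sigma)$. A superscript "lin" in place of the star restricts to linear placement.

## III. Main Results and Discussions

Our main result is the following achievability theorem. None of its rates depends on $K$.

**Theorem 1.** For every $K\ge2$, the following hold.

(a) Let $0<\mu\le\frac12$ and $\rho=2-2\mu+\frac{399}{400}\mu^2$. The memory-rate pairs $(\mu,\rho)$ and $(\rho,\mu)$ are achievable for $\mathcal S_1$.

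(b) Let $0<\mu\le\frac12$. The pair $\left(2-2\mu,\ \mu+\frac{399}{400}\mu^2\right)$ is achievable for $\mathcal S_{\rm T}$.

(c) Let $0<M\le\frac5{16}$. A single placement achieves
$$R_S=2-2M+\tfrac{124}{125}M^2\qquad\text{whenever }1\le|S|\le1+\tfrac1{564M},$$
together with $R_\emptyset=1$ and $R_S=2$ for the remaining demands.

*Proof:* See Section IV. ∎

The next theorem shows that, for large $K$, linear placement cannot bring the coefficients of the quadratic terms below one.

**Theorem 2.** Every scheme with linear placement and $M\le2$ satisfies the following.

(a) Let $R_k$ be the average of $R_S$ over $|S|=k$. There is $a\in[0,M]$ such that $M+R_\emptyset\ge1+a$ and, for all $k\in[1:K-1]$,
$$M+R_k\ge2-\Big(1+\frac1{K-k}\Big)\varphi(\min\{a,R_k\}).$$

(b) If $R_S\le R$ for all $S\in\mathcal S_{\rm T}$, then
$$M+R\ge2-\Big(1+\frac1{K-1}\Big)\varphi\Big(1-\frac M2\Big).$$

*Proof:* See Section V. ∎

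Comparing the two theorems gives three separations, which are proved in Appendix C. Define

$$r(M)=\begin{cases}2-2M+M^2,&0\le M\le\frac12,\\[2pt] \frac74-M,&\frac12\le M\le\frac54,\\[2pt] 1-\sqrt{M-1},&\frac54\le M\le2.\end{cases}$$

**Corollary 1.** For $0<M<2$,
$$r(M)-\frac1{4(K-1)}\le R^{\rm lin}_K(M;\mathcal S_1)\le r(M).$$
There is $\delta(M)>0$ such that $R^*_K(M;\mathcal S_1)\le r(M)-\delta(M)$ for every $K$. One may take $\delta(M)=M^2/400$ for $M\le\frac12$, and $\delta(M)=1/1600$ for $\frac12\le M\le\frac65$. At $M=\frac5{16}$, linear placement is strictly suboptimal for every $K\ge277$.

**Corollary 2.** Let $1\le M<2$ and $\mu=1-M/2$. Then
$$\mu+\mu^2-\frac1{4(K-1)}\le R^{\rm lin}_K(M;\mathcal S_{\rm T})\le\mu+\mu^2,$$
whereas $R^*_K(M;\mathcal S_{\rm T})\le\mu+\mu^2-\mu^2/400$ for every $K$.

**Corollary 3.** Let $\lambda=\sigma K\ge1$ and $2000/K\le M\le10^{-4}/\lambda$. Then
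$$\bar R^{\rm lin}_K(M;\sigma)-\bar R^*_K(M;\sigma)\ge\frac{M^2}{250}.$$

*Remark 1.* The curve $\mu+\mu^2$ is the many-user limit of the worst-case rates in [2] and [9]. For linear placement, the demands in $\mathcal S_{\rm T}$ already force this rate. For general codes, Corollary 2 shows that correctness under these demands does not force it, whatever information inequalities are used.

*Remark 2 (demand privacy).* Let $k\ge1$ be an integer with $k\le1+1/(564M)$. If demands are restricted to $|S|\le k$, the rate $2-2M+\frac{124}{125}M^2$ of Theorem 1(c) can be achieved privately with virtual users [9], [19].

Prepare $K+k$ caches and assign $K$ of them to the users secretly and uniformly at random, telling each user only its own index. Let $S'$ consist of the indices of the users in $S$ and $k-|S|$ uniformly chosen unused indices. Broadcast $(S',X_{S'})$. Given the files and a user's own index and request, $S'$ is uniform among the $k$-sets consistent with that request. Hence the user's view reveals nothing further about the other requests.

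## IV. Proof of Theorem 1

### A. Motivating Example: $M=1/2$, $|S|=1$

Associate with each user half of the bits of $W_1$, so that any two of these sets share a quarter of the file. Each cache holds a mixture of these bits and coded symbols of $W_0$.

If only user $j$ requests $W_1$, the server omits the half associated with $j$. Every other user is left with a quarter of $W_1$ as interference. Its cache can therefore resolve only a quarter of $W_0$, and the rate is $\frac12+\frac34=r(\frac12)$.

To do better, the omitted part must stay fully visible to user $j$ while becoming less visible to the others. For large $K$, Theorem 2 shows that linear maps cannot achieve this. We use instead the majority function on $\mathbb F_2^3$ and its polar form,

$$f(x)=x_1x_2+x_1x_3+x_2x_3,\qquad b(x,y)=f(x+y)+f(x)+f(y)=\sum_{k\ne l}x_ky_l.$$

For the unit vectors $e_1,e_2,e_3$ and $\mathbf 1=e_1+e_2+e_3$,

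$$f(e_k)=0,\qquad b(e_k,e_k)=0,\qquad b(\mathbf 1,\cdot)=0,\qquad f(\mathbf 1)=1.\tag{1}$$

Thus $f$ detects a shift by $\mathbf 1$ as a linear function would, yet it vanishes on a basis. Appendix A uses this to prove Lemma 1 below.

### B. General Proof

For a subgroup $H$ of a finite group $G$, let $\ell(H)=\log|H|/\log|G|$. Call subgroups $A,B$ *complementary* if $A\cap B=\{1\}$ and $\ell(A)+\ell(B)=1$.

**Lemma 1.** For every $m\ge2$, there is a finite 2-group $G$ with complementary pairs $(A_r,B_r)$, $r\in[1:m]$, such that
$$\ell(A_r)=\frac{24}{35},\qquad \ell(B_r)=\frac{11}{35},\qquad \ell(A_{r'}\cap B_r)=\frac{38}{175}\quad(r'\ne r).$$

*Proof:* See Appendix A. ∎

The gain comes from the inequality $\frac{38}{175}>\frac{24}{35}\cdot\frac{11}{35}$. We also need a zero-error form of random binning.

**Lemma 2.** Fix $\beta\ge0$ and $C>0$, and let $F$ be large. Consider at most $2^{CF}$ subsets of a finite set, called lists, each of size at most $2^{\beta F+1}$. There is a hash function into strings of $\lceil\beta F\rceil+1$ bits under which no list has more than $F$ elements with the same value.

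*Proof:* For a uniformly random function, a given list has $F+1$ elements with a given value with probability at most $1/(F+1)!$. There are $2^{O(F)}$ pairs of a list and a value, so the union bound applies. ∎

A user who knows that an element lies in a particular list can thus recover it from its hash and a *pointer* of $\lceil\log F\rceil$ bits. The server computes and broadcasts the pointers of all users. Their length is negligible as $F\to\infty$ with $K$ fixed.

We take all parameters rational and $F$ sufficiently divisible. Real values of $\mu$ and $M$ follow by approximation from below.

**Roles.** Take $G$ from Lemma 1 with $m=760$. Add the two complementary pairs $(A_0,B_0)=(G,\{1\})$ and $(A_\infty,B_\infty)=(\{1\},G)$. We call the indices $0,1,\dots,m,\infty$ *roles*. Choose a distribution $\pi$ on the roles with $\pi_r=\varepsilon/m$ for $r\in[1:m]$, and set

$$p=\sum_r\pi_r\ell(B_r)=\pi_\infty+\frac{11}{35}\varepsilon,\qquad u=\sum_{r,r'}\pi_r\pi_{r'}\,\ell(A_{r'}\cap B_r).$$

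If $r$ or $r'$ belongs to $\{0,\infty\}$, then $\ell(A_{r'}\cap B_r)=\ell(A_{r'})\ell(B_r)$. Therefore

$$u=p(1-p)+\varepsilon^2\Big(\frac{759}{760}\cdot\frac{38}{175}-\frac{264}{1225}\Big)=p(1-p)+\frac{33}{24500}\varepsilon^2.\tag{2}$$

Split a file into subfiles and regard each subfile as an element of $G$. The file is then an element of a direct power of $G$. Label each subfile with a role for every user, so that a fraction $\prod_i\pi_{r_i}$ of the subfiles has label $(r_1,\dots,r_K)$. Let $\mathcal A_i$ be the product of the groups $A_{r_i}$ over all subfiles.

**Lemma 3.** Suppose that $0<M\le p\,\pi_0^{k_0-1}$ and $(k_0+1)M\le1$, where $k_0\ge1$ is an integer and $0^0=1$. Then a single placement of size $M$ achieves $R_S=2-M-Mu/p$ for all $S$ with $1\le|S|\le k_0$.

*Proof:* Put $\gamma=Mu/p$, so that $\gamma\le M$.

*Placement Phase.* Regard $W_1$ as an element of the direct power above. Regard $W_0$ as a polynomial of degree less than $n$ over a large field. Choose pairwise coprime polynomials $g_1,\dots,g_K$ of degree $Mn$. User $i$ stores a hash, of $MF+O(1)$ bits, of

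$$z_i=(W_0\bmod g_i,\ \ W_1\mathcal A_i).$$

*Delivery Phase.* Let $|S|=k$. We say that a subfile of $W_1$ has class $(j,r,\mathbf o)$ if:

- user $j\in S$ has role $r\ne0$;
- all other users in $S$ have role $0$;
- the users outside $S$ have the role vector $\mathbf o$.

This class contains a fraction $\pi_r\pi_0^{k-1}\prod_{i\notin S}\pi_{o_i}$ of the subfiles, which does not depend on $j$. Select a fraction $M/(p\pi_0^{k-1})\le1$ of every class. For each $(r,\mathbf o)$, arrange the selected subfiles into $k$-tuples containing one subfile for each $j\in S$.

Let $\mathcal B_S$ be the subgroup whose elements have the form $(g,\dots,g)$, $g\in B_r$, on each tuple, and equal the identity on all unselected subfiles. The elements $g$ of different tuples are chosen independently.

A user $j\in S$ has role $r$ on one subfile of each tuple. A user $i\notin S$ has the same role $o_i$ on the whole tuple. Hence

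$$\log|\mathcal B_S|=MF,\qquad \mathcal A_j\cap\mathcal B_S=\{1\}\ \ (j\in S),\qquad\log|\mathcal A_i\cap\mathcal B_S|=\gamma F\ \ (i\notin S).\tag{3}$$

Next let
$$\mathcal C_S=\Big\{g\prod_{j\in S}g_j:\deg g<\gamma n\Big\}.$$
Its polynomials have degree less than $n$, because $kM+\gamma\le1$. The server sends the pointers and

$$x_S=(W_0+\mathcal C_S,\ \ W_1\mathcal B_S).$$

The rate is $(1-\gamma)+(1-M)$, as claimed.

*Decoding.* We first count the values of $z_i$ that are consistent with $x_S$. The second component has $|\mathcal B_S|/|\mathcal A_i\cap\mathcal B_S|$ possible values.

- If $i\in S$, the first component is determined by $x_S$, and the second has $2^{MF}$ values by (3).
- If $i\notin S$, the two components have at most $2^{\gamma F}$ and $2^{(M-\gamma)F}$ values, respectively.

So $z_i$ always lies in a list of size at most $2^{MF}$ determined by $(S,x_S)$. Each user has at most $2^{K+2F}$ such lists. By Lemma 2, one hash function works for all of them, and user $i$ recovers $z_i$.

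For $i\in S$, the cosets $W_1\mathcal A_i$ and $W_1\mathcal B_S$ meet only in $W_1$. For $i\notin S$, no nonzero element of $\mathcal C_S$ is divisible by $g_i$, by coprimality and $\gamma\le M$. Thus $W_0\bmod g_i$ and $W_0+\mathcal C_S$ determine $W_0$. ∎

**Proof of part (a).** Choose $\varepsilon=\frac75\mu$, $\pi_\infty=\frac{14}{25}\mu$ and $\pi_0=1-\frac{49}{25}\mu$. Then $p=\mu$, and (2) gives

$$u=\mu(1-\mu)+\frac{33}{12500}\mu^2\ge\mu(1-\mu)+\frac{\mu^2}{400}.\tag{4}$$

Lemma 3 with $M=\mu$ and $k_0=1$ achieves $(\mu,\rho)$.

In this scheme, $(Z_i,X_{\{j\}})$ determines $W_1$ when $i=j$ and $W_0$ when $i\neq j$. This condition is symmetric in $i$ and $j$. We may therefore place $X_{\{i\}}$ in cache $i$ and broadcast $Z_j$ under demand $\{j\}$. This achieves $(\rho,\mu)$.

**Proof of part (b).** Choose $\varepsilon=\frac75\mu$, $\pi_0=\frac1{25}\mu$ and $\pi_\infty=1-\frac{36}{25}\mu$. Now $p=1-\mu$, so (4) holds again and $\log|\mathcal A_i|=\mu F$. Label both files as above. User $i$ stores $(W_0\mathcal A_i,W_1\mathcal A_i)$, which gives $M=2-2\mu$.

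Let $\mathcal B_j$ be the product of the groups $B_{r_j}$ over all subfiles, and put $\beta=\mu-u$. For $i\ne j$, the subgroup $\mathcal A_i\cap\mathcal B_j$ has index $2^{\beta F}$ in $\mathcal A_i$. It meets $\mathcal A_i\cap\mathcal A_j$ trivially, so $|\mathcal A_i\cap\mathcal A_j|\le2^{\beta F}$.

Suppose that user $j$ alone requests a file $W$, and that the others request $W'$. By Lemma 2, there is a hash $\chi$ of $\beta F+1$ bits that, with a pointer, identifies an element within any coset of any $\mathcal A_i\cap\mathcal A_j$, $i\ne j$. Consider

$$T=(W\mathcal B_j,\ \ W'\mathcal A_j,\ \ \chi(W')).$$

- Given the cache of user $j$, the three components have at most $2^{\mu F}$, $1$ and $2^{\beta F+1}$ values.
- Given the cache of a user $i\ne j$, the first component has $2^{\beta F}$ values. The other two are functions of $W'$, which has $2^{\mu F}$ values.

A second hash, of rate $\mu+\beta$, therefore conveys $T$ to every user. User $j$ finds $W$ from $W\mathcal A_j$ and $W\mathcal B_j$. Each other user $i$ learns the coset $W'(\mathcal A_i\cap\mathcal A_j)$, and then finds $W'$ from $\chi(W')$ and its pointer. By (4), the rate $2\mu-u$ is at most $\mu+\frac{399}{400}\mu^2$.

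**Proof of part (c).** Choose $\varepsilon=\frac{16}5M$, $\pi_\infty=0$ and $\pi_0=1-\varepsilon$. Then $p=\frac{176}{175}M$, and (2) gives

$$\frac up=1-\frac{31}{100}\varepsilon=1-\frac{124}{125}M.$$

Let $k_0=\lfloor1+1/(564M)\rfloor$. Then $(k_0-1)\varepsilon\le\frac1{176}$, so $p\pi_0^{k_0-1}\ge p\cdot\frac{175}{176}=M$. Also $(k_0+1)M\le2M+\frac1{564}\le1$. Lemma 3 gives the stated rate. For $S=\emptyset$ the server sends $W_0$, and for the remaining demands it sends both files. ∎

## V. Proof of Theorem 2

Normalize dimensions in a vector space $\mathcal V$ so that $\dim\mathcal V=1$. Call a function $h$ on its subspaces *admissible* if $h(0)=0$ and

$$0\le h(U)-h(U')\le\dim U-\dim U'\qquad\text{for }U'\subseteq U,$$
$$h(U)+h(U')\ge h(U+U')+h(U\cap U')\qquad\text{for all }U,U'.$$

**Lemma 4.** Let $L\ge2$, let $U_1,\dots,U_L$ be subspaces, and let $h_1,\dots,h_L$ be admissible. Put $\alpha=\frac1L\sum_jh_j(U_j)$. Then
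$$\frac1{L(L-1)}\sum_{i\ne j}h_j(U_i)\ge\alpha-\frac L{L-1}\,\alpha(1-\alpha).$$

*Proof:* See Appendix B. ∎

Fix a value of $P$ for which the scheme is correct, so that all signals are functions of the files. Divide all entropies by $F$. Write $Z_i=\Gamma_i^0W_0+\Gamma_i^1W_1$ and $a_i=H(Z_i|W_0)$. Let $a\in[0,M]$ be the average of the $a_i$.

**Proof of part (a).** Under the empty demand,
$$M+R_\emptyset\ge H(Z_i,X_\emptyset)\ge H(Z_i,W_0)=1+a_i.$$
Averaging over $i$ gives the first claim.

For $|S|=k$, put $Y_S=(X_S,W_0)$ and $y_S=H(W_1|Y_S)$. Then $H(X_S|W_0)=1-y_S$, so $1-y_S\le R_S$.

If $j\in S$, then $Z_j$ and $W_1$ determine each other given $Y_S$. Hence
$$H(Z_j|Y_S)=y_S\le a_j.\tag{5}$$

If $i\notin S$, then $(Z_i,X_S)$ determines $W_0$. Hence
$$M+R_S\ge H(Z_i,X_S,W_0)=2-y_S+H(Z_i|Y_S).\tag{6}$$

Fix a set $S_0$ of $k-1$ users, and apply Lemma 4 to the other $L=K-k+1$ users. Let $\mathcal V$ be the space of linear forms in $W_1$, let $U_i$ be the row space of $\Gamma_i^1$, and let
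$$h_j(U)=H\big(U(W_1)\,\big|\,Y_{S_0\cup\{j\}}\big).$$
Here $U(W_1)$ denotes the values of the forms in $U$. The chain rule and the submodularity of entropy show that $h_j$ is admissible, whether or not the delivery is linear. Moreover, $h_j(U_i)=H(Z_i|Y_{S_0\cup\{j\}})$.

Now average over $S_0$, noting that the right side of Lemma 4 is convex in $\alpha$. If $y$ is the average of $y_S$ over $|S|=k$, then (5) and (6) give
$$M+R_k\ge2-\frac L{L-1}\,y(1-y).$$
Since $y\le a$ and $1-y\le R_k$, we have $y(1-y)\le\varphi(\min\{a,R_k\})$. This proves part (a).

**Proof of part (b).** Let $M'\le M$ be the average of $H(Z_i)$. The files are independent, so $H(Z_i|W_0)+H(Z_i|W_1)\ge H(Z_i)$. The family $\mathcal S_{\rm T}$ is symmetric in the files, so we may assume that $a\ge M'/2$.

This time let $\mathcal V$ be the space of values of $W_1$, let $U_i=\ker\Gamma_i^1$, and let
$$h_j(U)=H(X_{\{j\}}\,|\,W_0,\ W_1+U)=H(X_{\{j\}},\ W_1+U\,|\,W_0)-1+\dim U,$$
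where $W_1+U$ is a coset. The first expression gives $h_j(0)=0$ and the bounds on increments. The second gives submodularity: the cosets modulo $U$ and $U'$ jointly determine the coset modulo $U\cap U'$, and each determines the coset modulo $U+U'$.

Correctness gives $h_j(U_j)=1-a_j$. For $i\ne j$, it gives
$$H(Z_i)+R\ge H(Z_i,X_{\{j\}},W_0)=1+a_i+h_j(U_i).$$
Averaging and applying Lemma 4 with $\alpha=1-a\le1-M'/2$, we obtain
$$R\ge2-M'-\frac K{K-1}\,\varphi\Big(1-\frac{M'}2\Big).$$
The right side is nonincreasing in $M'$, because $\varphi$ is 1-Lipschitz and $K/(K-1)\le2$. We may therefore replace $M'$ by $M$. ∎

## VI. Conclusions

With two files and skewed demands, linear placement stays a fixed distance from optimal however many users there are. We proved this for one request of the second file at every nontrivial cache size, for the demand type $(K-1,1)$ when $1\le M<2$, and for the expected rate under strongly skewed popularity and small caches.

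The constants have not been optimized, and the unrestricted tradeoffs remain unknown. Whether a nonvanishing gap also occurs for the worst-case rate over all demands, with or without privacy, is left open.

## Appendix A: Proof of Lemma 1

Let $V=\mathbb F_2^3$ and $\Omega=\{1,2\}\times[1:5]$. A *cell* is an element of $\Omega^m$. An *$i$-line* is a set of ten cells that agree outside coordinate $i$. We index the cells of an $i$-line by their $i$-th coordinate $(s,k)$.

Let $D$ be the space of pairs $v=(x,y)$ of arrays $x,y:\Omega^m\to V$. Let $C$ be the space of arrays $c:\Omega^m\to\mathbb F_2$. On any line, write
$$\bar x_s=\sum_{k=1}^3x_{(s,k)},\qquad\bar y_s=\sum_{k=1}^3y_{(s,k)}.$$

**The subspaces.** For $i\in[1:m]$, define $A_i^D,B_i^D\subseteq D$ and $A_i^C,B_i^C\subseteq C$ by the following conditions. They are imposed on every $i$-line, for all $s\in\{1,2\}$ and $k\in[1:3]$.

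| Space | Conditions | Dimension per line |
|---|---|---|
| $A_i^D$ | $\bar x_s=\bar y_{3-s}$; $\ y_{(s,4)}=0$; $\ x_{(s,5)}=0$ | 42 of 60 |
| $A_i^C$ | $c_{(s,4)}=c_{(s,5)}=0$ | 6 of 10 |
| $B_i^D$ | $x_{(s,k)},y_{(s,k)}\in\langle e_k\rangle$; $\ \bar x_1,\bar y_1\in\langle\mathbf 1\rangle$; $\ x_{(s,4)}=x_{(s,5)}$; $\ y_{(s,4)}=y_{(s,5)}$ | 20 of 60 |
| $B_i^C$ | $c_{(s,k)}=0$; $\ c_{(s,4)}=c_{(s,5)}$ | 2 of 10 |

The space $A_i^D$ has $6+12$ independent constraints per line. In $B_i^D$, each of $x$ and $y$ has one free bit on the cells $(1,k)$, three on the cells $(2,k)$, and six on the remaining four cells.

**The group.** For $l\in[1:m]$, define a bilinear map $\omega_l:D\times D\to C$ and a quadratic map $Q_l:D\to C$. On every $l$-line, set
$$\omega_l(v,v')_{(s,4)}=b(\bar x_s,\bar y'_{3-s}),\qquad Q_l(v)_{(s,4)}=f(\bar x_s),$$
and let all other entries be zero. Let $G=D\times C$, with product
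$$(v,c)(v',c')=\Big(v+v',\ c+c'+\sum_{l=1}^m\omega_l(v,v')\Big).$$
By bilinearity this is a group, and $\log|G|=7\cdot10^m$.

We need four facts.

1. *If $v,v'\in A_i^D$ and $l\ne i$, then $\omega_l(v,v')\in A_i^C$.* Coordinate $i$ is constant along an $l$-line. If it equals $(s,4)$, then $y'$ vanishes on that line. If it equals $(s,5)$, then $x$ does. In both cases $\omega_l(v,v')$ vanishes on the line.

2. *If $v,v'\in A_i^D$, then $\omega_i(v,v')=Q_i(v+v')+Q_i(v)+Q_i(v')$.* This follows from $\bar y'_{3-s}=\bar x'_s$ and the definition of $b$.

3. *If $v,v'\in B_j^D$ and $l\ne j$, then $\omega_l(v,v')$ and $Q_l(v)$ lie in $B_j^C$.* Consider an $l$-line whose $j$-th coordinate is $(s,k)$ with $k\le3$. All vectors on it lie in $\langle e_k\rangle$, so both arrays vanish there by (1). Next consider two $l$-lines that differ only in having $j$-th coordinate $(s,4)$ or $(s,5)$. They carry identical data, so both arrays agree on them.

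4. *If $v,v'\in B_j^D$, then $\omega_j(v,v')=0$.* Each entry has $\bar x_1$ or $\bar y'_1$ as an argument of $b$, and $b(\mathbf 1,\cdot)=0$.

Define
$$A_i=\{(v,c):v\in A_i^D,\ c+Q_i(v)\in A_i^C\},\qquad B_i=B_i^D\times B_i^C.$$
By Facts 1 and 2, $A_i$ is closed under multiplication. By Facts 3 and 4, so is $B_i$. Both are therefore subgroups, and the table gives $\ell(A_i)=\frac{48}{70}$ and $\ell(B_i)=\frac{22}{70}$.

**Equal indices.** Let $(v,c)\in A_i\cap B_i$, and consider an $i$-line. The conditions force $x$ and $y$ to vanish on the cells $(s,4)$ and $(s,5)$.

Membership in $A_i$ gives $c_{(s,4)}=f(\bar x_s)$ and $c_{(s,5)}=0$. Membership in $B_i$ makes these two entries equal and all other entries zero. Hence $c=0$ and $f(\bar x_s)=0$.

Both $\bar x_1$ and $\bar x_2=\bar y_1$ lie in $\langle\mathbf 1\rangle$, and $f(\mathbf 1)=1$. So both vanish, and so do $\bar y_1$ and $\bar y_2$. For $k\le3$, the vectors $x_{(s,k)}$ and $y_{(s,k)}$ are the components of these sums along $e_k$. Hence $v=0$, and $A_i\cap B_i$ is trivial.

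**Distinct indices.** Let $i\ne j$. Write
$$D=\mathbb F_2^2\otimes(\mathbb F_2^\Omega)^{\otimes m}\otimes V,$$
where the first factor distinguishes $x$ from $y$.

The conditions defining $A_i^D$ apply identically to each coordinate of $V$. They involve only $\mathbb F_2^2$ and the $i$-th copy of $\mathbb F_2^\Omega$. The conditions defining $B_j^D$ apply identically and separately to $x$ and $y$. They involve only the $j$-th copy of $\mathbb F_2^\Omega$ and $V$.

These two sets of factors are disjoint, so relative dimensions multiply under intersection. The same holds in $C$. Thus
$$\dim(A_i^D\cap B_j^D)=\tfrac7{10}\cdot\tfrac13\cdot6\cdot10^m,\qquad\dim(A_i^C\cap B_j^C)=\tfrac35\cdot\tfrac15\cdot10^m.$$

For $v\in A_i^D\cap B_j^D$, Fact 3 gives $Q_i(v)\in B_j^C$. So $(v,c)\in A_i\cap B_j$ exactly when $c\in Q_i(v)+(A_i^C\cap B_j^C)$. Therefore
$$\ell(A_i\cap B_j)=\frac17\Big(\frac75+\frac3{25}\Big)=\frac{38}{175}.\qquad∎$$

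## Appendix B: Proof of Lemma 4

Set $E_0^j=\mathcal V$ for all $j$. For $t\ge1$, define
$$E_t^0=0,\qquad E_t^j=E_t^{j-1}+(U_j\cap E_{t-1}^{j-1}).$$
By induction, $E_t^j\subseteq E_{t-1}^j$, and $E_t^j=0$ for $t>j$. The two summands above therefore intersect in $U_j\cap E_t^{j-1}$. Every admissible $h$ thus satisfies

$$h(E_t^j)-h(E_t^{j-1})\le h(U_j\cap E_{t-1}^{j-1})-h(U_j\cap E_t^{j-1}),\tag{7}$$

with equality for $h=\dim$.

Take $h=h_j$, and sum (7) over all $t\ge1$ and over the steps $1,\dots,j-1$. This gives
$$\sum_{i<j}h_j(U_i)\ge\sum_{t\ge1}h_j(E_t^{j-1}).\tag{8}$$

Taking $h=\dim$ instead gives
$$\Delta_t^j:=\dim U_j-\dim(U_j\cap E_t^{j-1})=\sum_{t'=1}^t\big(\dim E_{t'}^j-\dim E_{t'}^{j-1}\big).$$
The sum over $j$ telescopes, so $\sum_j\Delta_t^j\le t$. Admissibility also gives
$$h_j(E_t^{j-1})\ge h_j(U_j\cap E_t^{j-1})\ge h_j(U_j)-\Delta_t^j.$$

Let $s=\lfloor L\alpha\rfloor$. Keep only the terms $t\le s$ in (8), and sum over $j$:
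$$\sum_j\sum_{i<j}h_j(U_i)\ge sL\alpha-\frac{s(s+1)}2\ge\frac{L\alpha(L\alpha-1)}2.$$
The last step is the inequality $(L\alpha-s)(L\alpha-s-1)\le0$. Reversing the order of the indices gives the same bound for the pairs $i>j$. Adding the two bounds and dividing by $L(L-1)$ proves the lemma. ∎

## Appendix C: Proof of the Corollaries

### A. Proof of Corollary 1

The function $R\mapsto M+R+\varphi(\min\{M,R\})$ increases with slope at least one, and it equals $2$ at $R=r(M)$. Theorem 2(a) with $k=1$ therefore gives the lower bound on $R^{\rm lin}_K$.

For the upper bound, run the proof of Lemma 3 with $G$ equal to the additive group of the field used for $W_0$. Use only the roles $0$ and $\infty$, with $\pi_\infty=M\le\frac12$. Then $p=M$ and $u=M(1-M)$, so the rate is $r(M)$.

Here $z_i$ and $x_S$ are linear. The lists of each user are cosets of $K$ fixed subspaces of dimension at most $Mn$. Over a large field, a generic linear map onto $Mn$ symbols is injective on all these subspaces, so it serves as the hash without pointers. The whole scheme is then linear. Exchanging caches and delivery signals covers $M\ge\frac54$, and memory sharing covers the middle interval.

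Next take the points of Theorem 1(a), together with the segment joining $(\frac12,\frac54-\frac1{1600})$ to its mirror image. They are achievable for every $K$, and their first coordinates cover $(0,2)$. All of them satisfy $M+R+\varphi(\min\{M,R\})<2$. This gives $\delta(M)>0$ and the stated values.

Finally, let $M=\frac5{16}$. Theorem 2(a) gives $R^{\rm lin}_K\ge r(M)-M(1-M)/(K-1)$, and Theorem 1(c) gives $R^*_K\le r(M)-M^2/125$. The second quantity is smaller when $K-1>125(1-M)/M=275$. ∎

### B. Proof of Corollary 2

The lower bound on $R^{\rm lin}_K$ follows from Theorem 2(b). For two files, the uncoded placement scheme of [2] serves every demand at rate at most
$$\frac{2-M}M\Big(1-\big(1-\tfrac M2\big)^2\Big)=\mu+\mu^2,$$
which gives the upper bound. The bound on $R^*_K$ is Theorem 1(b). ∎

### C. Proof of Corollary 3

Let $\nu=1/(564M)$, so that $\nu\ge17\lambda\ge17$. Let $P_0,P_1,P_2$ be the probabilities of $|S|=0$, of $1\le|S|\le1+\nu$, and of $|S|>1+\nu$, respectively. Then $P_0\le e^{-1}$. The Chernoff bound gives
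$$P_2\le(e\lambda/\nu)^\nu\le6^{-\nu}\le10^{-4}M^2,$$
where the last step uses $\nu^26^{-\nu}<2\cdot10^{-11}$ for $\nu\ge17$. In particular, $P_1\ge0.63$.

Since $M\ge2000/K$, every $k\le1+\nu$ satisfies $K-k\ge K/2$. Hence $\varphi(a)/(K-k)\le2M/K\le0.001M^2$ for $a\le M$. By Theorem 2(a), every scheme with linear placement satisfies
$$\mathbb E[R_S]\ge P_0(1-M+a)+P_1\big(2-M-a(1-a)-0.001M^2\big)$$
for some $a\in[0,M]$. The derivative in $a$ is $P_0-P_1(1-2a)<0$, so the right side is smallest at $a=M$. Thus
$$\bar R^{\rm lin}_K\ge P_0+P_1(2-2M+0.999M^2).$$

Theorem 1(c) gives
$$\bar R^*_K\le P_0+P_1(2-2M+0.992M^2)+2P_2.$$
The difference is at least $(0.63\cdot0.007-0.0002)M^2>M^2/250$. ∎
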